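\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newcommand{\EE}{\mathscr E}
\newcommand{\HH}{\mathscr H}
\newcommand{\LL}{\mathscr L}
\newcommand{\e}{\mathrm e}
\newcommand{\vv}{\varepsilon}
\newcommand{\pp}{\partial}

\title{\bf A Sharp Threshold for Bounded Heat Kernels of Weighted Infinite-Dimensional Dirichlet Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the infinite-dimensional Dirichlet distribution with summable parameters $\alpha_\infty,\alpha_1,\alpha_2,\dots$ and the Dirichlet diffusion with weights $\gamma_i\ge1$. We prove that its heat kernel at time $t$ is bounded if $\limsup_i\e^{-\alpha_\infty\gamma_it}/\alpha_i$ is smaller than the universal constant $\min_{y>0}(\e^y-1)/y^2=1.544\ldots$, and is not bounded if it is larger. In the case of equality it is not bounded, provided the parameters add up to more than $1/2$. For a Fleming--Viot form with product weights and $\sum_i\alpha_i\gamma_i<\infty$, we give a necessary and sufficient condition, in which no such constant appears.
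\end{abstract}

\section{Introduction}

Fix positive numbers $\alpha_\infty,\alpha_1,\alpha_2,\dots$ with finite sum $\theta$, and write $\alpha_0:=\alpha_\infty$. Let $\xi_i$, $i\ge0$, be independent Gamma variables with shape parameters $\alpha_i$. The law $\mu$ of $(\xi_i/\sum_{j\ge0}\xi_j)_{i\ge1}$ on
$$\Delta^{(\infty)}:=\Big\{x\in[0,1]^{\mathbb N}:\ |x|_1:=\sum_{i\ge1}x_i\le1\Big\}$$
is the infinite-dimensional Dirichlet distribution of \cite{FMW}. Put $x_0:=1-|x|_1$. Given weights $\gamma_i\ge1$, $i\ge1$, we study two forms on cylindrical $C^1$ functions.
\begin{enumerate}
\item[(1)] The first type form is
$$\EE_1(f,f):=\mu\Big(x_0\sum_{i\ge1}\gamma_ix_i(\pp_if)^2\Big).$$
On cylindrical polynomials its generator is
\begin{equation}\label{gen}
L=\sum_{i\ge1}\gamma_i\big\{x_0x_i\pp_i^2+(\alpha_ix_0-\alpha_\infty x_i)\pp_i\big\}.
\end{equation}
\item[(2)] With $\gamma_0:=1$, $\pp_0f:=0$, and assuming $A:=\sum_{i\ge0}\alpha_i\gamma_i<\infty$, the second type form is
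$$\EE_2(f,f):=\sum_{0\le i<j}\gamma_i\gamma_j\,\mu\big(x_ix_j(\pp_if-\pp_jf)^2\big).$$
For unit weights this is the Fleming--Viot form.
\end{enumerate}
Both are sums of closable forms, hence closable in $L^2(\mu)$, and cylindrical polynomials are a core. Let $P_t^{(1)}$ and $P_t^{(2)}$ be the Markov semigroups of the closures. We say that a semigroup $P_t$ has a \emph{bounded heat kernel at time $t$} if
$$\|P_t\|_{1\to\infty}=\|P_{t/2}\|_{2\to\infty}^2<\infty,$$
where $\|\cdot\|_{p\to q}$ is the operator norm from $L^p(\mu)$ to $L^q(\mu)$.

For unit weights, Stannat \cite{S} showed that $\EE_2$ satisfies a Poincar\'e inequality but no log-Sobolev inequality. Feng, Miclo and Wang \cite{FMW} found that the spectral gap of $\EE_1$ is $\alpha_\infty$. Wang and Zhang \cite{WZ} obtained Nash inequalities, and hence bounded heat kernels, in finite dimensions. They also observed that the super Poincar\'e inequality fails for both forms in infinite dimensions. To restore it, Zhang \cite{Z} introduced the weighted form $\EE_1$. The second type form is weighted differently in \cite{Z}, and that variant is not treated here.

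We ask at which times the weights produce a bounded heat kernel. Such questions have been studied for diffusions built from independent coordinates. On the infinite torus the kernel may become bounded only after a positive time, see \cite{B,BS}. Feng and Wang \cite{FW} bounded the heat kernels of GEM processes whose stick-breaking Beta parameters are eventually at least $1/2$ and grow fast enough. Here the coordinates interact through $x_0$, and $\alpha_i\to0$. The usual passage from super Poincar\'e inequalities to heat kernel bounds \cite{W} does not settle the question either: when it applies, it gives a bound for every $t>0$.

Our answer is in terms of
\begin{equation}\label{kap}
\kappa(t):=\limsup_{i\to\infty}\frac{\e^{-\alpha_\infty\gamma_it}}{\alpha_i},\qquad
\kappa_*:=\min_{y>0}\frac{\e^y-1}{y^2}=1.5441\ldots.
\end{equation}
Theorem \ref{main} states that $P^{(1)}_t$ has a bounded heat kernel if $\kappa(t)<\kappa_*$, and does not if $\kappa(t)>\kappa_*$. For $\theta>1/2$ it gives the exact criterion
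$$\|P_t^{(1)}\|_{1\to\infty}<\infty\quad\Longleftrightarrow\quad\kappa(t)<\kappa_*.$$
The case $\kappa(t)=\kappa_*$ with $\theta\le1/2$ is left open. The test functions $x_i$ show only that $\kappa(t)<\infty$ is necessary. The constant $\kappa_*$ comes from many coordinates acting together. As a consequence, $P_t^{(1)}$ is ultracontractive exactly when $\gamma_i/\log(1/\alpha_i)\to\infty$, and the log-Sobolev inequality for $\EE_1$ is equivalent to uniform convergence of the heat kernel to $1$.

The proof starts from the observation that the finite-dimensional projections of \eqref{gen} are Hamiltonians of the Gaudin model \cite{G}. Their eigenfunctions are therefore products of linear forms. This diagonalization is known. It rests on the theory of Heine and Stieltjes \cite[\S6.8]{Sz}, and versions for the Dirichlet distribution are due to Volkmer \cite{V} and Iliev \cite{I}. The new step is to use the product structure for a bound that is uniform in the dimension. We dominate all terms of the eigenfunction expansion by their values at one random complex point, and then sum them by orthogonality.

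Section 2 collects the properties of the Dirichlet distribution that we need. Section 3 treats the first type form, and Section 4 the second.

\section{Properties of the Dirichlet distribution}

Let $a=(a_0,\dots,a_M)\in(0,\infty)^{M+1}$ with $|a|_1\le\theta$, and let $\nu$ be the Dirichlet distribution with parameter $a$ on $\{x\in[0,1]^{M+1}:\sum_{i=0}^Mx_i=1\}$. Eliminating $x_0$ identifies this set with $\Delta^{(M)}:=\{x\in[0,1]^M:|x|_1\le1\}$. In multi-index notation, with $(b)_k:=b(b+1)\cdots(b+k-1)$,
\begin{equation}\label{mom}
\nu(x^\eta)=(a)_\eta/(|a|_1)_{|\eta|}.
\end{equation}
Polynomials may have complex coefficients. Let $\HH_n$ be the space of polynomials of degree at most $n$ that are orthogonal in $L^2(\nu)$ to all polynomials of degree less than $n$. For $i\ne j$ put
$$L_{ij}:=x_ix_j(\pp_i-\pp_j)^2+(a_ix_j-a_jx_i)(\pp_i-\pp_j).$$
Integration by parts gives $-\nu(gL_{ij}f)=\nu(x_ix_j(\pp_if-\pp_jf)(\pp_ig-\pp_jg))$. Since $L_{ij}$ does not raise degrees, $-L_{ij}$ is a nonnegative symmetric operator on each $\HH_n$. The sum $\sum_{i<j}L_{ij}$ is the Wright--Fisher operator, and
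\begin{equation}\label{WF}
-\sum_{i<j}L_{ij}=n(n+|a|_1-1)\quad\text{on }\HH_n.
\end{equation}

We first reduce the problem to finite dimensions. Under $\mu$, the vector $(x_1,\dots,x_M)$ has law $\nu$ with
\begin{equation}\label{aM}
a_i=\alpha_i\quad(1\le i\le M),\qquad a_0=\alpha_0+\sum_{j>M}\alpha_j.
\end{equation}
Put $\hat\gamma_i:=\gamma_i$ for $1\le i\le M$ and $\hat\gamma_0:=(\alpha_0+\sum_{j>M}\alpha_j\gamma_j)/a_0$, and define
$$L_1^M:=\frac{\alpha_0}{a_0}\sum_{i=1}^M\gamma_iL_{0i},\qquad
L_2^M:=\sum_{0\le i<j\le M}\hat\gamma_i\hat\gamma_jL_{ij}.$$

\begin{prp}\label{gal}
For $k=1,2$ and $s>0$,
$$\|P_s^{(k)}\|_{2\to\infty}\le\liminf_{M\to\infty}\|\e^{sL_k^M}\|_{L^2(\nu)\to L^\infty(\nu)}.$$
\end{prp}

\begin{proof}
Let $E_M$ be conditional expectation under $\mu$ given $x_1,\dots,x_M$. For $j=0$ and for $j>M$ we have $E_Mx_j=(\alpha_j/a_0)(1-\sum_{i=1}^Mx_i)$. Hence $\EE_k(f,g)=-\nu(fL_k^Mg)$ for real polynomials in $x_1,\dots,x_M$.

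Let $\mathcal R$ be the $1$-resolvent of $\EE_k$ and $\mathcal R_M:=(1-L_k^M)^{-1}E_M$. In the form domain, $\mathcal R_Mf$ is the orthogonal projection of $\mathcal Rf$ onto the closure of these polynomials. Therefore $\mathcal R_M\to\mathcal R$ strongly. Applying the function $r\mapsto\e^{-s(1/r-1)}$, which extends continuously to $[0,1]$, gives $\e^{sL_k^M}E_M\to P_s^{(k)}$ strongly in $L^2(\mu)$. Uniform bounds pass to $L^2$ limits.
\end{proof}

The next result is the known diagonalization mentioned in the introduction. We include a proof in our notation. For distinct real numbers $p_0,\dots,p_M$ set
$$G_w(x):=\sum_{i=0}^M\frac{x_i}{w-p_i},\qquad b(w):=\sum_{i=0}^M\frac{a_i}{w-p_i},\qquad
\LL_w:=\sum_{i<j}\frac{L_{ij}}{(w-p_i)(w-p_j)}.$$

\begin{prp}\label{bethe}
Each $\HH_n$ has an orthogonal basis of functions $\phi=\prod_{k=1}^nG_{w_k}$, where the $w_k$ are distinct points of $(\min_ip_i,\max_ip_i)\setminus\{p_0,\dots,p_M\}$. For every $w$ different from all $p_i$ and $w_k$,
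\begin{equation}\label{eig}
-\LL_w\phi=\Big(b(w)\sum_k\frac1{w-w_k}+\sum_{k\ne l}\frac1{(w-w_k)(w-w_l)}\Big)\phi.
\end{equation}
\end{prp}

\begin{proof}
Prescribe how many of $w_1,\dots,w_n$ lie in each of the $M$ gaps between consecutive $p_i$, and maximize $\prod_{k,i}|w_k-p_i|^{a_i}\prod_{k<l}|w_k-w_l|^2$. The maximum is positive, so at a maximizer
\begin{equation}\label{BE}
b(w_k)+\sum_{l\ne k}\frac2{w_k-w_l}=0,\qquad1\le k\le n.
\end{equation}
With $c_i=1/(w-p_i)$ we have
$$\LL_w=G_w\sum_ic_i(x_i\pp_i^2+a_i\pp_i)-\sum_{i,j}c_ic_jx_ix_j\pp_i\pp_j-b(w)\sum_ic_ix_i\pp_i.$$
Write $G_k=G_{w_k}$ and $d_k=1/(w-w_k)$, and let $\Gamma_w$ be the square field of $\LL_w$. Partial fractions give
\begin{align*}
\LL_wG_k&=d_k\{b(w_k)G_w-b(w)G_k\},\\
\Gamma_w(G_k,G_l)&=-d_kd_lG_kG_l+G_w\Big(\frac{d_kG_l}{w_k-w_l}+\frac{d_lG_k}{w_l-w_k}\Big),\qquad k\ne l.
\end{align*}
By the product rule,
$$\LL_w\phi=-\Big(b(w)\sum_kd_k+\sum_{k\ne l}d_kd_l\Big)\phi
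+G_w\sum_kd_k\Big(b(w_k)+\sum_{l\ne k}\frac2{w_k-w_l}\Big)\prod_{l\ne k}G_l.$$
So \eqref{BE} implies \eqref{eig}.

The eigenvalue in \eqref{eig} is $(q''+bq')/q$, where $q(w)=\prod_k(w-w_k)$. If two monic polynomials give the same function of $w$, their Wronskian is a multiple of $\prod_i(w-p_i)^{-a_i}$ for large $w$. Being a polynomial, it vanishes, and the two polynomials coincide. Hence different prescriptions, for the same or different $n$, give orthogonal nonzero functions $\phi$. There are $\binom{n+M}{M}$ of them with at most $n$ factors, so these span the polynomials of degree at most $n$. Those with exactly $n$ factors therefore span $\HH_n$.
\end{proof}

We need two pointwise bounds for polynomials. The first does not depend on the dimension, and it is where $\kappa_*$ enters. Define
$$\|z\|_a:=\sum_{i=0}^M\Big(2+\frac1{\sqrt{\kappa_*a_i}}\Big)|z_i|,\qquad z\in\mathbb C^{M+1}.$$

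\begin{prp}\label{far}
There is a constant $C$, depending only on $\theta$, such that every homogeneous polynomial $h$ of degree $d$ satisfies
$$|h(z)|^2\le C(1+d)^\theta\|z\|_a^{2d}\,\nu(|h|^2),\qquad z\in\mathbb C^{M+1}.$$
If $\sum_iz_i=1$, the same bound holds for every polynomial of degree at most $d$.
\end{prp}

\begin{proof}
The second assertion follows from the first by homogenization. Assume $d\ge1$, $z\ne0$, and write $h=\sum_{|\eta|=d}h_\eta x^\eta$. The Chu--Vandermonde identity reads
$$(a)_{\eta+\eta'}=(a)_\eta(a)_{\eta'}\sum_r\binom\eta r\binom{\eta'}r\frac{r!}{(a)_r}.$$
Together with \eqref{mom}, it gives
$$(|a|_1)_{2d}\,\nu(|h|^2)=\sum_r\frac{r!}{(a)_r}\Big|\sum_\eta h_\eta\binom\eta r(a)_\eta\Big|^2\ge\sum_{|r|=d}r!\,(a)_r|h_r|^2.$$
By the Cauchy--Schwarz inequality, for every $g>0$,
$$|h(z)|^2\le(\theta)_{2d}\,\nu(|h|^2)\,g^{-2d}\prod_{i=0}^M\sum_{k\ge0}\frac{(g|z_i|)^{2k}}{k!\,(a_i)_k}.$$
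We have $(a_i)_k\ge a_i(k-1)!$ for $k\ge1$, and $1+\kappa_*y^2\le\e^y$ for $y\ge0$. Thus, for $q\ge0$,
$$\sum_{k\ge0}\frac{q^{2k}}{k!\,(a_i)_k}\le\Big(1+\frac{q^2}{a_i}\Big)\e^{2q}\le\exp\Big(2q+\frac q{\sqrt{\kappa_*a_i}}\Big).$$
So the product is at most $\e^{g\|z\|_a}$. Take $g=2d/\|z\|_a$. By Stirling's formula, $(\theta)_{2d}(\e/2d)^{2d}\le C(1+d)^\theta$.
\end{proof}

\begin{prp}\label{near}
Let $\nu'$ be a Dirichlet distribution on $\Delta^{(N)}$. There is a constant $C=C(\nu')$ such that, for all polynomials $F$ of degree at most $n$, all $x'\in\Delta^{(N)}$ and all complex $\omega$ with $|\omega|<1$,
$$\Big|(1+\omega)^nF\Big(\frac{x'}{1+\omega}\Big)\Big|\le C(1+n)^C\big(1+\sqrt{|\omega|}\big)^{2n}\|F\|_{L^2(\nu')}.$$
\end{prp}

\begin{proof}
We use the inequalities of Markov and Bernstein \cite{BE}. If $q$ has degree at most $n$ and $|q|\le1$ on $[-1,1]$, they state that $|q'|\le n^2$ on $[-1,1]$ and that $|q(w)|\le\max_\pm|w\pm\sqrt{w^2-1}|^n$ on $\mathbb C$.

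Let $n\ge1$, and let $|F|$ attain its maximum over $\Delta^{(N)}$ at $x^*$. By Markov's inequality along segments, $|F|\ge|F(x^*)|/2$ on $(1-s)x^*+s\Delta^{(N)}$, where $s=1/(4n^2)$. If $a'$ is the parameter of $\nu'$, its density is at least a constant times $\prod_{i=0}^Nx_i^{a_i'}$. So this set has measure at least a constant times $s^{N+|a'|_1}$. Hence $|F(x^*)|\le C(1+n)^C\|F\|_{L^2(\nu')}$.

Now apply Bernstein's inequality to $q(w)=F(\frac{1+w}2x')$ at $w=\frac{1-\omega}{1+\omega}$, and note that $(1+\omega)(w\pm\sqrt{w^2-1})=(1\pm\sqrt{-\omega})^2$.
\end{proof}

Finally, we split the coordinates into two groups. Fix $1\le N<M$ and put
\begin{equation}\label{split}
J:=\{0,N+1,\dots,M\},\qquad x':=(x_1,\dots,x_N),\qquad\sigma:=1-|x'|_1.
\end{equation}
Under $\nu$, the vectors $x'$ and $y:=(x_j/\sigma)_{j\in J}$ are independent, with Dirichlet laws $\nu'$ and $\nu_J$. This is the classical neutrality property, which is also used in \cite{Z}. The parameter of $\nu_J$ is $(a_j)_{j\in J}$, and we denote its sum by $\theta_J$. In the case \eqref{aM}, $\nu'$ does not depend on $M$.

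The operator $W:=-\sum_{i<j,\ i,j\in J}L_{ij}$ acts on $y$ alone. By \eqref{WF}, its eigenvalues on $\HH_n$ are among the distinct numbers $d(d+\theta_J-1)$, $0\le d\le n$. Let $\pi_d$ be the corresponding orthogonal projections in $\HH_n$. The range $V_d$ of $\pi_0+\dots+\pi_d$ consists of those $f\in\HH_n$ that have degree at most $d$ in $y$. Equivalently, after eliminating $x_0$, they have degree at most $d$ in $x_{N+1},\dots,x_M$.

The last proposition shows that if the conductances in $J$ are close to $1$, then low eigenfunctions have essentially low degree in $y$. Its proof iterates an argument of Davis--Kahan type \cite{DK}.

\begin{prp}\label{loc}
Let $n\ge1$, $m\ge0$, $\vv>0$ and $B\ge1$. Let $H=-\sum_{i<j}c_ic_jL_{ij}$, where $c_i\in[0,1]$ and
$$1-c_j\le\frac{\vv^2}{2(1+\theta)B},\qquad j\in J.$$
Let $V\subset\HH_n$ be the span of the eigenvectors of $H$ with eigenvalue at most $m^2$. Then
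$$B^d\|\pi_df\|_2\le B^{m+\vv n+1}\|f\|_2,\qquad f\in V,\quad0\le d\le n.$$
\end{prp}

\begin{proof}
Let $H^0$ be obtained from $H$ by replacing $c_j$ with $1$ for all $j\in J$, and put $K=H^0-H$. Then $H^0\ge W$. Also, $K$ is a combination of the operators $-L_{ij}$ with coefficients between $0$ and $\vv^2/((1+\theta)B)$. By \eqref{WF}, $0\le K\le\vv^2n^2/B$ on $\HH_n$.

Eliminate $x_0$, so that $\pp_0=0$, and call $x_{N+1},\dots,x_M$ the far variables. If $i,j$ are both in $J$ or both outside $J$, then $L_{ij}$ preserves $V_d$. If $i\notin J$ and $j\in J$, the coefficients of $L_{ij}$ have degree at most one in the far variables, so $L_{ij}V_d\subset V_{d+1}$. The only terms that can raise the far degree are $x_j(x_i\pp_i^2+a_i\pp_i)$. Their sum over $j\in J$ is $\sigma(x_i\pp_i^2+a_i\pp_i)$, which contains no far variable. Therefore
$$H^0V_d\subset V_d,\qquad KV_d\subset V_{d+1}.$$
Put $Q_d=\sum_{d'\ge d}\pi_{d'}$. For $d\ge1$ it follows that $H^0$ commutes with $Q_d$ and that $Q_dK=Q_dKQ_{d-1}$. Thus
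$$H^0Q_df=Q_dHf+Q_dKQ_{d-1}f.$$
Let $b_d\le1$ be the norm of the restriction of $Q_d$ to $V$. Since $HV\subset V$, and $H^0\ge(d-1)^2$ on the range of $Q_d$, we obtain
$$(d-1)^2b_d\le m^2b_d+\frac{\vv^2n^2}B\,b_{d-1}.$$
For $d\ge m+\vv n+1$ this gives $b_d\le b_{d-1}/B$. By induction, $B^db_d\le B^{m+\vv n+1}$ for all $d$.
\end{proof}

\section{The heat kernel for the first type Dirichlet form}

In this section $P_t:=P_t^{(1)}$, and $\kappa(t)$, $\kappa_*$ are as in \eqref{kap}. The lower bound uses multi-affine test functions. The upper bound combines the propositions of Section 2.

\begin{thm}\label{main}
Let $\gamma_i\ge1$ for $i\ge1$, and let $t>0$.
\begin{enumerate}
\item[$(1)$] If $\kappa(t)<\kappa_*$, then $\|P_t\|_{1\to\infty}<\infty$.
\item[$(2)$] If $\kappa(t)>\kappa_*$, or if $\kappa(t)=\kappa_*$ and $\theta>1/2$, then $\|P_t\|_{1\to\infty}=\infty$.
\end{enumerate}
\end{thm}

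\begin{proof}[Proof of $(1)$]
(a) \emph{Choice of constants.} Put $\tau=\alpha_0t/2$, and take $\rho_0\in(\e^{-\tau},1)$ with $\kappa(t)<\rho_0^2\kappa_*$. Since $\kappa(t)<\infty$ and $\alpha_j\to0$, we have $\gamma_j\to\infty$. Define
$$\chi(\Lambda):=\sup\Big\{u\,\frac{|\e^{-\tau u}-\e^{-\tau\gamma}|}{|\gamma-u|}:\ u>0,\ \gamma\ge\Lambda,\ \gamma\ne u\Big\}.$$
In the ranges $u\le\gamma/2$, $\gamma/2\le u\le2\gamma$ and $u\ge2\gamma$, this expression is at most $2/(\tau\gamma)$, $2\tau\gamma\e^{-\tau\gamma/2}$ and $2\e^{-\tau\gamma}$ respectively. So $\chi(\Lambda)\to0$ as $\Lambda\to\infty$.

Fix $\rho_0<\rho_1<\rho<1$ and $C_0:=2+(\kappa_*\alpha_0)^{-1/2}$. Make the following choices in order.
\begin{enumerate}
\item[(i)] Take $R$ so large that $B:=2C_0+2+\rho_1R<\rho R$.
\item[(ii)] Take $\delta\in(0,1/4)$ and $\vv>0$ so small that
$$\frac{\rho_0}{1-\delta}\le\rho_1,\qquad\bar\rho:=\rho\,(1+\sqrt{2\delta})^2B^{2\vv}<1.$$
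\item[(iii)] Take $U\ge1$ with $\e^{-\tau U}+1/R<\rho/B$, and put $v:=U/\vv$.
\item[(iv)] Take $\Lambda>U$ so large that
\begin{gather}
\frac v\Lambda\le\frac{\vv^2}{2(1+\theta)B},\qquad R\e^{-\tau\Lambda}\le1-\delta,\label{L1}\\
\e^{-\tau}+\frac1{\delta^2}\Big(\frac U{\Lambda-U}+\chi(\Lambda)\Big)\le\rho,\qquad
\e^{-\tau U}+\frac1R+\frac{\chi(\Lambda)}{\delta^2}\le\frac\rho B.\label{L2}
\end{gather}
\item[(v)] Take $N\ge1$ such that
\begin{equation}\label{N}
\gamma_j\ge\Lambda,\qquad\e^{-\tau\gamma_j}\le\rho_0\sqrt{\kappa_*\alpha_j},\qquad j>N.
\end{equation}
\end{enumerate}
By Proposition \ref{gal}, it suffices to bound $\|\e^{tL_1^M/2}\|_{2\to\infty}$ uniformly in $M>N$. We use the notation \eqref{aM} and \eqref{split}. Our bound will be uniform over all weights $\gamma_i\ge1$ satisfying \eqref{N}. These conditions survive an increase of the weights, and $\e^{tL_1^M/2}f$ depends continuously on the weights for each polynomial $f$. So we may assume that $\gamma_1,\dots,\gamma_M$ are distinct.

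(b) \emph{The eigenfunctions.} Apply Proposition \ref{bethe} with $p_0=0$ and $p_i=1/\gamma_i$, and put $u_k=1/w_k>1$. After rescaling, the basis of $\HH_n$ consists of the functions
$$\phi=\prod_{k=1}^n\ell_{u_k},\qquad\ell_u(z):=u^{-1}G_{1/u}(z)=\sum_{i=0}^Mz_i+\sum_{i=1}^M\frac{uz_i}{\gamma_i-u}.$$
The residue of \eqref{eig} at $w=0$ gives $-L_1^M\phi=\alpha_0(\sum_ku_k)\phi$. Let $\Phi_{n,s}$ be the set of basis functions in $\HH_n$ for which exactly $s$ of the $u_k$ exceed $U$. Then
\begin{equation}\label{sum}
\|\e^{tL_1^M/2}\|_{2\to\infty}^2\le1+\sup_x\sum_{n\ge1}\sum_{s=0}^n\ \sum_{\phi\in\Phi_{n,s}}\e^{-2\tau\sum_ku_k}\frac{\phi(x)^2}{\|\phi\|_2^2}.
\end{equation}

Next take $w=-1/v$ in \eqref{eig}, and multiply by $w^2$. This shows that $\phi$ is an eigenvector of
$$H=-\sum_{i<j}c_ic_jL_{ij},\qquad c_0=1,\quad c_i=\frac{\gamma_i}{\gamma_i+v}\quad(1\le i\le M),$$
with eigenvalue at most $(\theta+\sum_k\frac{u_k}{u_k+v})^2$. For $\phi\in\Phi_{n,s}$ this is at most $(\theta+s+\vv n)^2$. By \eqref{L1} and Proposition \ref{loc},
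\begin{equation}\label{deg}
B^d\|\pi_df\|_2\le B^{s+2\vv n+\theta+1}\|f\|_2,\qquad f\in\operatorname{span}\Phi_{n,s}.
\end{equation}

(c) \emph{Domination by a complex point.} Fix $x$ in the simplex. Put $r=2\delta$ if $\sigma\le\delta$, and $r=\delta^2$ otherwise. In both cases
\begin{equation}\label{rad}
\sigma+\omega\ne0\quad\text{and}\quad|\sigma+\omega|\ge(1-\delta)\sigma\qquad\text{whenever }|\omega|=r.
\end{equation}
Let $\omega$ and $\zeta$ be independent and uniform on the circles $|\omega|=r$ and $|\zeta|=1$. Define $z\in\mathbb C^{M+1}$ by
$$z_i=x_i\ \ (1\le i\le N),\qquad z_j=\zeta R\e^{-\tau\gamma_j}x_j\ \ (N<j\le M),\qquad z_0=\sigma+\omega-\sum_{j>N}z_j.$$
For $u>1$ different from all $\gamma_i$, we have $\ell_u(z)=X_u+\omega+\zeta RY_u$, where
$$X_u:=1+\sum_{i=1}^N\frac{ux_i}{\gamma_i-u},\qquad Y_u:=\sum_{j=N+1}^M\frac{u\e^{-\tau\gamma_j}x_j}{\gamma_j-u}.$$
Put $\Theta_u:=\max\{|X_u|,r,R|Y_u|\}\ge\delta^2$. For complex $b,b'$, the mean of $\log|b+\zeta b'|$ is $\log\max\{|b|,|b'|\}$. Using this in each variable gives $\mathbb E\log|\ell_u(z)|\ge\log\Theta_u$. By Jensen's inequality,
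\begin{equation}\label{jen}
\prod_k\Theta_{u_k}^2\le\mathbb E|\phi(z)|^2.
\end{equation}

On the other hand, the definition of $\chi$ gives
$$\e^{-\tau u}|\ell_u(x)|\le\e^{-\tau u}|X_u|+|Y_u|+\chi(\Lambda).$$
If $1<u\le U$, then $|Y_u|\le U/(\Lambda-U)$, so by \eqref{L2} the right side is at most $\rho\Theta_u$. If $u>U$, we use $|Y_u|\le\Theta_u/R$, and by \eqref{L2} the right side is at most $(\rho/B)\Theta_u$. Multiplying over $k$ and applying \eqref{jen}, we get
\begin{equation}\label{dom}
\e^{-2\tau\sum_ku_k}\phi(x)^2\le\rho^{2n}B^{-2s}\,\mathbb E|\phi(z)|^2,\qquad\phi\in\Phi_{n,s}.
\end{equation}
The random point $z$ does not depend on $\phi$.

(d) \emph{Evaluation at the complex point.} Fix $\omega$ and $\zeta$, and put $y=(z_j/(\sigma+\omega))_{j\in J}$, so that $\sum_{j\in J}y_j=1$. By \eqref{L1}, \eqref{N} and \eqref{rad},
$$\sum_{j>N}|y_j|\le\frac{R\e^{-\tau\Lambda}}{1-\delta}\le1,\qquad
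\sum_{j>N}\frac{|y_j|}{\sqrt{\kappa_*\alpha_j}}\le\frac{\rho_0R}{1-\delta}\le\rho_1R.$$
In particular $|y_0|\le2$. Since $a_0\ge\alpha_0$, the norm of $y$ in Proposition \ref{far}, applied to $\nu_J$, is at most $2C_0+2+\rho_1R=B$.

Let $f\in\operatorname{span}\Phi_{n,s}$, and write $f$ and $f_d:=\pi_df$ as homogeneous polynomials of degree $n$. Listing the coordinates outside $J$ first, define
$$F_d(\xi):=f_d\Big(\xi,\Big(1-\sum_{i=1}^N\xi_i\Big)y\Big),\qquad\xi\in\mathbb C^N.$$
This polynomial has degree at most $n$, and by homogeneity
$$f_d(z)=(1+\omega)^nF_d\Big(\frac{x'}{1+\omega}\Big).$$
From now on, $C$ denotes constants independent of $M,n,s,x,\omega,\zeta$ and of the weights allowed in (a). For fixed $\xi\in\Delta^{(N)}$, the function $f_d$ has degree at most $d$ on the simplex indexed by $J$. Apply Proposition \ref{far} there and integrate in $\xi$ to obtain
$$\|F_d\|_{L^2(\nu')}\le C(1+n)^{\theta/2}B^d\|f_d\|_2.$$
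Recall that $\nu'$ does not depend on $M$. Proposition \ref{near} and \eqref{deg} now yield
$$|f(z)|\le\sum_{d=0}^n|f_d(z)|\le C(1+n)^C(1+\sqrt{2\delta})^{2n}B^{s+2\vv n}\|f\|_2.$$
Since $\Phi_{n,s}$ is an orthogonal family, the squared norm of the functional $f\mapsto f(z)$ on its span is $\sum_{\phi\in\Phi_{n,s}}|\phi(z)|^2/\|\phi\|_2^2$. Combining this with \eqref{dom}, the factors $B^{\pm2s}$ cancel:
$$\sum_{\phi\in\Phi_{n,s}}\e^{-2\tau\sum_ku_k}\frac{\phi(x)^2}{\|\phi\|_2^2}\le C(1+n)^C\bar\rho^{\,2n}.$$
As $\bar\rho<1$, the right side of \eqref{sum} is bounded uniformly in $M$.
\end{proof}

\begin{proof}[Proof of $(2)$]
For a finite set $S$ of positive integers, put $x^S=\prod_{i\in S}x_i$ and $\lambda_S=\alpha_\infty\sum_{i\in S}\gamma_i$. By \eqref{gen},
$$Lx^S=-\lambda_Sx^S+x_0\sum_{i\in S}\gamma_i\alpha_ix^{S\setminus\{i\}}\ge-\lambda_Sx^S.$$
Since the semigroup preserves positivity,
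\begin{equation}\label{sub}
P_sx^S\ge\e^{-s\lambda_S}x^S,\qquad s\ge0.
\end{equation}

Fix $n\ge1$ and a finite $\kappa\in(0,\kappa(t)]$. Let $I$ run through sets of $n$ indices such that $\min I\to\infty$ and $\liminf\min_{i\in I}\e^{-\alpha_\infty\gamma_it}/\alpha_i\ge\kappa$. For $S,S'\subset I$, formula \eqref{mom} gives
$$\|x^S\|_2^2=\frac{\prod_{i\in S}\alpha_i(1+\alpha_i)}{(\theta)_{2|S|}},\qquad
0\le\frac{\mu(x^Sx^{S'})}{\|x^S\|_2\|x^{S'}\|_2}\le C(n,\theta)\prod_{i\in S\triangle S'}\sqrt{\alpha_i}.$$
So the Gram matrix of the $2^n$ functions $x^S/\|x^S\|_2$ tends to the identity. Put
$$b_S:=\frac{\e^{-t\lambda_S/2}n^{-|S|}}{\|x^S\|_2},\qquad g:=\sum_{S\subset I}b_S\frac{x^S}{\|x^S\|_2}.$$
Then $\|g\|_2^2=(1+o(1))\sum_Sb_S^2$. The point $(1/n,\dots,1/n)$ lies in the support of the law of $(x_i)_{i\in I}$, so \eqref{sub} gives $\|P_{t/2}g\|_\infty\ge\sum_Sb_S^2$. Hence $\|P_t\|_{1\to\infty}\ge(1-o(1))\sum_Sb_S^2$. In the limit,
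\begin{equation}\label{low}
\|P_t\|_{1\to\infty}\ge\sum_{k=0}^n\binom nk(\theta)_{2k}\frac{\kappa^k}{n^{2k}}
=\frac{n^\theta}{\Gamma(\theta)}\int_0^\infty y^{\theta-1}\big[\e^{-y}(1+\kappa y^2)\big]^n\,\mathrm dy.
\end{equation}
Let $y_*>0$ attain the minimum in \eqref{kap}. If $\kappa>\kappa_*$, the bracket exceeds $1$ near $y_*$, so the right side of \eqref{low} tends to infinity with $n$. If $\kappa=\kappa_*$, the bracket has its maximum value $1$ at $y_*$, and is at least $\e^{-C(y-y_*)^2}$ nearby. The right side of \eqref{low} is then at least a constant times $n^{\theta-1/2}$, which is unbounded when $\theta>1/2$.
\end{proof}

The theorem identifies the critical time as
$$T:=\limsup_{i\to\infty}\frac{\log(1/\alpha_i)}{\alpha_\infty\gamma_i}\in[0,\infty].$$

\begin{cor}\label{cor}
Let $\gamma_i\ge1$ for $i\ge1$.
\begin{enumerate}
\item[$(1)$] Let $1\le p\le2\le q\le\infty$ with $p<q$. Then $\|P_t\|_{p\to q}$ is finite for $t>(\frac1p-\frac1q)T$ and infinite for $0<t<(\frac1p-\frac1q)T$.
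\item[$(2)$] The heat kernel is bounded at every $t>0$ if and only if $T=0$, and also if and only if $\|P_t\|_{2\to4}<\infty$ for every $t>0$.
\item[$(3)$] The form $\EE_1$ satisfies a log-Sobolev inequality if and only if $T<\infty$, and also if and only if $\|P_t-\mu\|_{1\to\infty}\to0$ as $t\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
If $T<t'<t$, then $\e^{-\alpha_\infty\gamma_it}\le\alpha_i^{t/t'}$ for large $i$, so $\kappa(t)=0$. By Theorem \ref{main}, $\|P_s\|_{2\to\infty}<\infty$ for $s>T/2$. Stein interpolation for $\zeta\mapsto P_{\zeta s}$ on the strip $0\le\operatorname{Re}\zeta\le1$ gives $\|P_{(1-2/q)s}\|_{2\to q}<\infty$. Duality and the semigroup property yield the first half of (1).

For fixed $p\in[1,\infty]$, $\|x_i\|_p$ is comparable to $\alpha_i^{1/p}$, uniformly in $i$. So \eqref{sub} gives
$$\|P_t\|_{p\to q}\ge c\sup_i\e^{-\alpha_\infty\gamma_it}\alpha_i^{-(1/p-1/q)}$$
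for some $c>0$. This proves the second half of (1), and (2) follows.

Since $\gamma_i\ge1$, \cite[Theorem 2.2]{FMW} shows that $\EE_1$ has spectral gap at least $\alpha_\infty$. Therefore
$$\|P_t-\mu\|_{1\to\infty}\le\|P_s\|_{2\to\infty}^2\,\e^{-\alpha_\infty(t-2s)},\qquad t\ge2s.$$
Moreover, in the presence of a spectral gap, a log-Sobolev inequality holds if and only if $\|P_t\|_{2\to4}<\infty$ for some $t>0$, see \cite[\S\S5.1--5.2]{BGL}. So (3) also follows from (1).
\end{proof}

\begin{exa}
Let $\alpha_i=b\,i^{-\beta}$ with $b>0$ and $\beta>1$, and let $\gamma_i=\max\{1,\log i\}$. Then $T=\beta/\alpha_\infty$ and $\kappa(T)=1/b$. The heat kernel is bounded for $t>T$ and is not bounded for $t<T$. At time $T$ it is bounded if and only if
$$b>1/\kappa_*=0.6476\ldots.$$
The case $b=1/\kappa_*$ is covered because then $\theta>b>1/2$.
\end{exa}

\section{The heat kernel for the second type Dirichlet form}

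Proposition \ref{bethe} also diagonalizes $L_2^M$. Its eigenvalues grow quadratically with the degree, so a constant loss in each linear factor does no harm. As a result, the criterion contains no critical constant.

\begin{thm}
Let $\gamma_0=1$, $\gamma_i\ge1$ for $i\ge1$, and $A=\sum_{i\ge0}\alpha_i\gamma_i<\infty$. For $t>0$, we have $\|P_t^{(2)}\|_{1\to\infty}<\infty$ if and only if
$$K_t:=\sup_{i\ge1}\frac{\e^{-A\gamma_it}}{\alpha_i}<\infty.$$
\end{thm}

\begin{proof}
By \eqref{mom}, $\EE_2(x_i,x_i)\le A\gamma_i\mu(x_i^2)$. The spectral theorem and Jensen's inequality give
$$\|P_t^{(2)}\|_{1\to\infty}\ge\frac{\mu(x_iP_t^{(2)}x_i)}{\mu(x_i)^2}\ge\e^{-A\gamma_it}\frac{\mu(x_i^2)}{\mu(x_i)^2}\ge\frac\theta{\theta+1}\,\frac{\e^{-A\gamma_it}}{\alpha_i}.$$
So the condition is necessary.

Conversely, let $K_t<\infty$. We bound $\|\e^{tL_2^M/2}\|_{2\to\infty}$ uniformly in $M$. We use only that $\hat\gamma_i\ge1$, that $\sum_{i=0}^Ma_i\hat\gamma_i\ge A$, and that $\e^{-A\hat\gamma_it}\le K_t\alpha_i$ for $i\ge1$. These conditions survive an increase of the weights, so as before we may assume that the $\hat\gamma_i$ are distinct.

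Apply Proposition \ref{bethe} with $p_i=1/\hat\gamma_i$. Then $L_2^M=\LL_0$ and all $w_k$ lie in $(0,1)$. By \eqref{eig}, the eigenvalue $\lambda_\phi$ of $-L_2^M$ on $\phi=\prod_{k=1}^nG_{w_k}$ satisfies
$$\lambda_\phi\ge A\sum_k\frac1{w_k}+n(n-1).$$
Let $D$ be the Lipschitz constant of $\psi(w):=\e^{-At/(2w)}$ on $(0,1]$. For $x$ in the simplex put $\tilde x_i=\psi(p_i)x_i$, and let $z$ be obtained from $\tilde x$ by adding $\sqrt{-1}\,D$ to the coordinate with index $0$. For $w\in(0,1)\setminus\{p_0,\dots,p_M\}$ we have $|\psi(w)G_w(x)-G_w(\tilde x)|\le D$ and $|w-p_0|\le1$. Hence
$$\psi(w)^2G_w(x)^2\le2G_w(\tilde x)^2+2D^2\le2|G_w(z)|^2.$$
Multiplying over the factors of $\phi$ gives
$$\e^{-t\lambda_\phi}\phi(x)^2\le2^n\e^{-tn(n-1)}|\phi(z)|^2.$$
Furthermore,
$$\|z\|_a\le B':=(1+D)\big(2+(\kappa_*\alpha_0)^{-1/2}\big)+2+\sqrt{K_t/\kappa_*}.$$
By orthogonality and Proposition \ref{far},
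$$\sum_\phi\e^{-t\lambda_\phi}\frac{\phi(x)^2}{\|\phi\|_2^2}\le C\sum_{n\ge0}(1+n)^\theta\,2^n(B')^{2n}\e^{-tn(n-1)}<\infty.$$
This bound does not depend on $M$ or $x$, and Proposition \ref{gal} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil, M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators,} Springer, 2014.

\bibitem{BS} A. Bendikov, L. Saloff-Coste, \emph{Elliptic diffusions on infinite products,} J. Reine Angew. Math. 493 (1997), 171--220.

\bibitem{B} C. Berg, \emph{Potential theory on the infinite dimensional torus,} Invent. Math. 32 (1976), 49--100.

\bibitem{BE} P. Borwein, T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities,} Springer, 1995.

\bibitem{DK} C. Davis, W. M. Kahan, \emph{The rotation of eigenvectors by a perturbation. III,} SIAM J. Numer. Anal. 7 (1970), 1--46.

\bibitem{FMW} S. Feng, L. Miclo, F.-Y. Wang, \emph{Poincar\'e inequality for Dirichlet distributions and infinite-dimensional generalizations,} Lat. Am. J. Probab. Math. Stat. 14 (2017), 361--380. Numbering as in arXiv:1504.02829.

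\bibitem{FW} S. Feng, F.-Y. Wang, \emph{Harnack inequality and applications for infinite-dimensional GEM processes,} arXiv:1410.3936.

\bibitem{G} M. Gaudin, \emph{Diagonalisation d'une classe d'hamiltoniens de spin,} J. Physique 37 (1976), 1087--1098.

\bibitem{I} P. Iliev, \emph{Gaudin models for some classical multivariate distributions,} arXiv:2608.18930.

\bibitem{S} W. Stannat, \emph{On the validity of the log-Sobolev inequality for symmetric Fleming--Viot operators,} Ann. Probab. 28 (2000), 667--684.

\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials,} 4th ed., American Mathematical Society, 1975.

\bibitem{V} H. Volkmer, \emph{Generalized ellipsoidal and sphero-conal harmonics,} SIGMA 2 (2006), Paper 071.

\bibitem{W} F.-Y. Wang, \emph{Functional Inequalities, Markov Semigroups and Spectral Theory,} Science Press, 2005.

\bibitem{WZ} F.-Y. Wang, W. Zhang, \emph{Nash inequality for diffusion processes associated with Dirichlet distributions,} arXiv:1801.09209.

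\bibitem{Z} W. Zhang, \emph{Weighted super Poincar\'e inequalities for infinite-dimensional extension of the Dirichlet distribution,} arXiv:1810.09359.

\end{thebibliography}
\end{document}
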